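\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\P{{\mathbb P}}
\def\E{{\bf E}}
\def\A{{\mathcal A}}
\def\F{{\mathcal F}}

\title{Power-one tests with minimax average sample number\\ for bounded random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a random variable $T\le\tau$, integrated test martingales give tests of $H_0:\E(T)\ge\mu$ with power 1.
At level $\alpha$ any test needs on average at least $\log(1/\alpha)/K(T)$ observations, where $K(T)$ is the Kullback--Leibler divergence of $T$ from $H_0$.
We determine, up to an additive constant, how closely one test can approach this bound for all distributions with an anticipated mean.
For bounded variables the minimax excess of $K(T)\E(N)$ over $\log(1/\alpha)$, with $N$ the sample number, is $\frac14\log\log(1/\alpha)+O(1)$.
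Under a bound on the moment of order $p>1$ the coefficient is $1/(2\min(p,2))$.
We also treat a mean that is anticipated only approximately.
The optimal test is explicit, has size at most $\alpha$, and has power 1 against every alternative.
It integrates against a prior computed from the data.
No test martingale achieves a coefficient below $\frac12$.
\end{abstract}

\section{Introduction}\label{intro}

Our starting point is Hendriks \cite{H}, who tests $H_0:\E(T)\ge\mu$, for a random variable $T\le\tau$, by means of integrated test martingales (see also Kaplan \cite{Ka}).
His main result \cite[Theorem 7]{H} is that these tests have power 1.
A variant \cite[Theorem 8]{H} makes use of an anticipated value $\nu<\mu$ of the mean.
The method has since been developed as testing by betting \cite{WR,OJ}.
We ask how few observations a test of power 1 can use.

Write $L=\log(1/\alpha)$.
Each alternative $T$ has a growth rate $K(T)$, defined in Section \ref{tm}, such that the sample number $N$ of any level $\alpha$ test satisfies $K(T)\E(N)\ge L$.
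We call
$$\Delta(N,T)=K(T)\,\E(N)-L$$
the \emph{excess} of the test at $T$.
Agrawal, Ram and Ramdas \cite{ARR} and Waudby-Smith, Sandoval and Jordan \cite{WSJ} give tests with excess $o(L)$.
Orabona \cite{O1} finds the first order behavior of $\E(N)$ uniformly over all bounded alternatives, and Deep and Agrawal \cite{DA} prove a central limit theorem for the sample number of their test.
The regret bound for universal portfolios \cite{CO} leads to an excess of at most $\frac12\log L+O(1)$.
For an interval of alternatives in a one-parameter exponential family this is also the minimax value; see Pollak \cite{P} and Fellouris and Tartakovsky \cite{FT}, whose criterion we adopt.

We solve the minimax problem for a nonparametric class $\A$.
It consists of all $T\le\tau$ whose mean is within $w(\tau-\mu)$ of $\nu$ and whose lower tail obeys a moment bound of order $p$, $1<p\le\infty$.
The case $p=\infty$ is that of a variable bounded on both sides.
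We prove that, uniformly in $\alpha$ and $w$,
\begin{equation}\label{headline}
\inf_N\ \sup_{T\in\A}\Delta(N,T)=\tfrac12\log\big(L^{1/\min(p,2)}+wL\big)+O(1).
\end{equation}
The test that achieves this keeps both guarantees of \cite{H}: it has size at most $\alpha$ and power 1, whether or not $T$ is as anticipated.
For bounded variables and $w=0$ the value (\ref{headline}) is $\frac14\log L+O(1)$.
The best value among test martingales is $(\frac12+o(1))\log L$, even if their stakes may depend on $\alpha$ and on $\A$.
The gain is of second order in $L$, as any gain over \cite{ARR,WSJ,O1} must be.
We have not optimized constants, and we claim no saving at a conventional level such as $\alpha=0.05$.

In financial auditing $T\in[0,1]$ is the tainting of a randomly drawn item.
The auditor specifies a tolerable mean $\mu$ and an anticipated mean $\nu$, but not the shape of the distribution.
For example, the five distributions in \cite[Table 1]{H} all have mean $0.02$, so they belong to one class $\A$ with $p=\infty$ and $w=0$.
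The hardest members of that class will turn out to be those in which the full tainting $T=1$ is rare.

By a \emph{test} we mean a stopping time $N$ for a random (iid) sample, and the event $\{N<\infty\}$ means rejection of $H_0$.
The information $\F_n$ at time $n$ consists of the first $n$ observations and possibly an independent randomization.
The test has \emph{size} at most $\alpha$ if $\P\{N<\infty\}\le\alpha$ whenever $H_0$ holds.
We write $\P_Q$ and $\E_Q$ when the observations have distribution $Q$, and $D(Q\|P)=\E_Q\log(dQ/dP)$.
The lower bounds rest on the following form of Wald's change of measure argument \cite{W}.

\begin{lemma}\label{wald}
Suppose $D(Q\|P)<\infty$ and $\E_Q(N)<\infty$. Let $f>0$ be $\F_N$-measurable, with $\log f$ bounded. Then
$$D(Q\|P)\,\E_Q(N)\ge\E_Q(\log f)-\log\E_P(f;\,N<\infty).$$
\end{lemma}
\begin{proof}
Let $\Lambda_n$ be the likelihood ratio of $Q$ to $P$ after $n$ observations.
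By Wald's equation the left side equals $\E_Q(\log\Lambda_N)$.
Summing over the events $\{N=n\}$ gives $\E_Q(f/\Lambda_N)\le\E_P(f;\,N<\infty)$.
Now apply Jensen's inequality to $\log(f/\Lambda_N)$.
\end{proof}

Section \ref{tm} recalls test martingales and defines $\A$.
In Section \ref{construction} we construct the test.
In Section \ref{behavior} we prove that it has size at most $\alpha$ and power 1, and we bound its average sample number.
Section \ref{lower} contains the matching lower bound and the larger lower bound for test martingales.

\section{Test martingales and growth rates}\label{tm}

Fix $\nu<\mu<\tau$. For $T\le\tau$ put
$$Y=\frac{\mu-T}{\tau-\mu}\ge-1,\qquad \delta=\frac{\mu-\nu}{\tau-\mu}>0 .$$
Then $H_0$ reads $\E(Y)\le0$, and $\delta$ is the anticipated value of $\E(Y)$.
From now on all distributions are distributions of $Y$, and we identify $T$ with the distribution of $Y$.

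Given a random sample $Y_1,Y_2,\ldots$, a \emph{test martingale} is a process
\begin{equation}\label{mart}
M_n=\prod_{k=1}^n(1+c_{k-1}Y_k),
\end{equation}
where the stake $c_{k-1}\in[0,1]$ is $\F_{k-1}$-measurable.
Its test rejects at the first $n$ with $M_n\ge1/\alpha$.
The size is at most $\alpha$ by the maximal lemma \cite[Lemma 2]{H}: a nonnegative supermartingale whose initial expectation is at most 1 reaches $1/\alpha$ with probability at most $\alpha$.
For a constant stake $c$, and for a function $\pi\ge0$ on $[0,1)$, we write
$$M_n(c)=\prod_{k=1}^n(1+cY_k),\qquad M_n(\pi)=\int_0^1M_n(c)\pi(c)\,dc .$$
If $\pi$ is a fixed probability density, $M_n(\pi)$ is the integrated test martingale of \cite{H}, and it is of the form (\ref{mart}).

Suppose $0<\E(Y)<\infty$ and let $\lambda(c)=\E\log(1+cY)$.
This function is strictly concave on $[0,1)$, with $\lambda(0)=0$, $\lambda'(c)=\E(Y/(1+cY))$ and $\lambda'(0+)=\E(Y)$; see \cite[Lemma 3]{H} and the text before it.
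By monotone convergence for the positive and negative parts, $\lambda(c)\to\lambda(1)\in[-\infty,\infty)$ as $c\uparrow1$.
So $\lambda$ has a unique maximizer $c^*=c^*(T)\in(0,1]$. The \emph{growth rate} is $K=K(T)=\lambda(c^*)>0$.
We need the following known duality (cf.\ \cite{HT}).

\begin{lemma}\label{proj}
{\rm(a)} Let $Q$ have finite positive mean. There is a distribution $P$ on $[-1,\infty)$ with mean $0$ such that $Q(dy)=(1+c^*y)P(dy)$.
In particular $D(Q\|P)=K$ and $Q\{-1\}\le1-c^*$. If $c^*<1$, then $\E_Q(1/(1+c^*Y))=1$.

{\rm(b)} If $P$ is nondegenerate, with finite support and mean $0$, and $0<c\le1$, then $Q(dy)=(1+cy)P(dy)$ has $c^*=c$.
\end{lemma}
\begin{proof}
(a) For $0<c<1$ we have $\E_Q(1/(1+cY))=1-c\lambda'(c)$.
Hence $Q(dy)/(1+c^*y)$ has mass 1 if $c^*<1$.
If $c^*=1$ it has mass at most 1 by Fatou's lemma, and we put the missing mass at $-1$.
This defines $P$ with $Q=(1+c^*y)P$. Comparing total masses gives $\E_P(Y)=0$.

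(b) By Jensen's inequality $\lambda(c')-\lambda(c)\le\log\E_P(1+c'Y)=0$ for all $c'\in[0,1]$.
\end{proof}

Lemma \ref{wald} with this $P$ and $f=1$ gives the inequality $K\,\E(N)\ge L$ of the introduction.
For upper bounds we use Lorden's inequality \cite{Lo}, combined with Wald's equation.
If $\xi_1,\xi_2,\ldots$ are iid with mean $\bar\lambda>0$, and $\sigma$ is the first time that their sum exceeds $u\ge0$, then
\begin{equation}\label{lorden}
\bar\lambda\,\E(\sigma)\le u+\E\big((\xi_1^+)^2\big)/\bar\lambda .
\end{equation}
We also use repeatedly that
\begin{equation}\label{log}
\log(1+z)\ge z-z^2\qquad\text{for }z\ge-\tfrac12 .
\end{equation}

\subsubsection*{The anticipated alternatives}

Fix $1<p\le\infty$, $B>\delta$ and $0\le w_0<\delta$, and let $q=\min(p,2)$. For $0\le w\le w_0$ define
$$\A=\big\{T\le\tau:\ |\E(Y)-\delta|\le w,\ \ \|Y^+\|_p\le B\big\}.$$
For $p=\infty$ the last condition says that $T\ge\mu-B(\tau-\mu)$.
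We assume throughout that $\alpha\le1/e$, so that $L\ge1$.
The letter $C$ denotes positive constants, which may change from line to line and which \emph{depend only on $\delta,p,B,w_0$}.
In particular they do not depend on $\alpha$, $w$ or $T$.

\begin{lemma}\label{unif}
For $T\in\A$ the numbers $K$, $c^*$ and $v=\E\min(Y^2,1)$ are at least $1/C$, and for all $n\ge1$
$$\E|Y_1+\cdots+Y_n-n\delta|\le C(n^{1/q}+wn).$$
\end{lemma}
\begin{proof}
Let $\delta_0=\delta-w_0$. Choose $A\ge1$ such that $\E(Y-A)^+\le\delta_0/2$ throughout $\A$.
This is possible because $\E(Y-A)^+\le B^p/A^{p-1}$ if $p<\infty$; for $p=\infty$ take $A\ge B$.
Then $Y'=\min(Y,A)$ satisfies $|Y'|\le A$ and $\E(Y')\ge\delta_0/2$.
By (\ref{log}), $\lambda(c)\ge c\delta_0/2-c^2A^2$ for $c\le\frac12$, so $K\ge1/C$.
The bound on $c^*$ follows from $K\le c^*\E(Y)\le2\delta c^*$.
Also $v\ge\E(Y'^2)/A^2\ge(\delta_0/2A)^2$.

The inequality of von Bahr and Esseen \cite{BE} states that $\E|\sum X_i|^q\le2\sum\E|X_i|^q$ for independent centered $X_i$ and $1\le q\le2$.
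It gives the last claim, since $\|Y-\E(Y)\|_q\le1+B+2\delta$.
\end{proof}

\section{Null hypothesis and a data-dependent prior}\label{construction}

Knowing $\E(Y)$ does not tell us $c^*$.
A fixed prior must therefore be spread over a range of stakes, of which typically only a part of length about $n^{-1/2}$ is useful after $n$ observations.
We will construct a prior that is raised on all of $[0,1)$ when the sample mean is close to $\delta$. Put
$$m=\left\lceil\frac{L}{\log(1+2\delta)}\right\rceil,\qquad b=m^{1/q}+wm,\qquad S=Y_1+\cdots+Y_m .$$
Notice that
\begin{equation}\label{mfacts}
L/C\le m\le CL,\qquad \alpha(1+2\delta)^{m-1}<1,\qquad \sqrt m\le b\le Cm .
\end{equation}
With the decreasing function $h(s)=1/(1+e^{(s-m\delta)/b})$ define
\begin{equation}\label{pistar}
\pi^*(c)=\sum_{i=1}^m\frac{Y_i\,\big(h(S-Y_i)-h(S)\big)}{1+cY_i},\qquad0\le c<1 .
\end{equation}
Every term is nonnegative.
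The function $\pi^*$ depends on the same observations as $M_m(c)$, and its integral can be of order $m/b$.
Nevertheless it can be used like a probability density.

\begin{lemma}\label{evalue}
If $\E(Y)\le0$, then $\E(M_m(\pi^*))\le1$.
\end{lemma}
\begin{proof}
Let $H_i=\int_0^1\prod_{j\le m,\,j\ne i}(1+cY_j)\,dc$.
By the product rule,
$$\sum_{i=1}^mY_iH_i=\int_0^1\frac{d}{dc}M_m(c)\,dc=M_m(1)-1 .$$
Since $M_m(\pi^*)=\sum_iY_i(h(S-Y_i)-h(S))H_i$, it follows that
\begin{equation}\label{identity}
M_m(\pi^*)+h(S)M_m(1)+\big(1-h(S)\big)=1+\sum_{i=1}^mY_i\,h(S-Y_i)H_i .
\end{equation}
The variable $h(S-Y_i)H_i$ is nonnegative, integrable and independent of $Y_i$.
So the right side has expectation at most 1.
The three terms on the left are nonnegative.
\end{proof}

\begin{remark}
The right side of (\ref{identity}) is the capital of a gambler whose stake on each observation depends on all the other observations.
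Such leave-one-out expressions go back to Hoeffding \cite{Ho}.
Zhu and Duchi \cite{ZD} use them, together with the product rule and a monotonicity argument as above, to validate $p$-values for a fixed sample size.
Orabona \cite{O2} interprets them as bets, and the $H_i$ are his all-in bets.
What we add is the weight $h(S-Y_i)$ and the representation (\ref{pistar}) as a prior, which allows the test to be continued sequentially.
\end{remark}

The next lemma shows that $\pi^*$ is large when $S$ is close to $m\delta$.

\begin{lemma}\label{large}
Let $Z=|S-m\delta|/b$ and $V=\sum_{i=1}^m\min(Y_i^2,1)$. Then for $0\le c<1$
$$\pi^*(c)\ge\frac{e^{-Z}}{8eb}\,V .$$
Moreover $\E(1/(1+V))\le1/(mv)$, where $v=\E\min(Y^2,1)$.
\end{lemma}
\begin{proof}
We have $|h'(s)|\ge e^{-|s-m\delta|/b}/(4b)$.
As $b\ge1$, this is at least $e^{-Z}/(4eb)$ for $|s-S|\le1$.
Since $h$ is decreasing, the $i$th numerator in (\ref{pistar}) is at least $|Y_i|\min(|Y_i|,1)\,e^{-Z}/(4eb)$.
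The denominator is at most $1+Y_i^+$, and
$$\frac{|y|\min(|y|,1)}{1+y^+}\ge\tfrac12\min(y^2,1).$$
This proves the first claim.
For $t,z\in[0,1]$ convexity gives $t^z\le1-z+zt$. Hence
$$\E\Big(\frac1{1+V}\Big)=\int_0^1\E(t^V)\,dt\le\int_0^1(1-v+vt)^m\,dt\le\frac1{mv}.\qedhere$$
\end{proof}

Stakes near 1 need extra weight. For $0<\beta\le1$ consider the probability density
$$\pi_\beta(c)=\frac1{2\sqrt{\beta(1-c)}}\ \text{ for }1-\beta\le c<1,\qquad\pi_\beta(c)=0\ \text{ otherwise}.$$
Notice that $\pi_1\ge\frac12$. We take $\beta=\min(1,b/m)$ and define our test by
\begin{equation}\label{test}
\pi=\tfrac13(\pi^*+\pi_1+\pi_\beta),\qquad N^*=\inf\{n\ge m:\ M_n(\pi)\ge1/\alpha\}.
\end{equation}

\section{Behavior of the test $N^*$}\label{behavior}

\subsubsection*{Probability of Type I error}

\begin{theorem}\label{size}
If $T\le\tau$ and $\E(T)\ge\mu$, then $\P\{N^*<\infty\}\le\alpha$.
\end{theorem}
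\begin{proof}
The prior $\pi$ is $\F_m$-measurable. So for $n\ge m$
$$\E(M_{n+1}(\pi)\mid\F_n)=\int_0^1M_n(c)(1+c\,\E(Y))\pi(c)\,dc\le M_n(\pi).$$
By Lemma \ref{evalue}, and since $\E(M_m(c))\le1$ for each $c$, we have $\E(M_m(\pi))\le1$.
Apply the maximal lemma to $\{M_n(\pi)\}_{n\ge m}$.
\end{proof}

\subsubsection*{Power}

\begin{theorem}[Consistency]\label{power}
If $T\le\tau$ and $\E(T)<\mu$, then $\P\{N^*<\infty\}=1$.
\end{theorem}
\begin{proof}
We have $M_n(\pi)\ge M_n(\pi_1)/3$.
By \cite[Theorem 7]{H}, if $T$ is integrable with $\E(T)<\mu$, an integrated test martingale whose density is positive near 0 tends to infinity a.s.
If $\E(T)=-\infty$, first truncate $T$ from below, which can only decrease $M_n(\pi_1)$.
\end{proof}

\subsubsection*{Average sample number}

We restrict the integral $M_n(\pi)$ to a short interval of good stakes and apply Jensen's inequality, as in \cite{OJ,O1}.

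\begin{lemma}\label{asn}
Let $T\in\A$, and let $J\subset[0,1]$ be a nonrandom interval of length $|J|>0$ on which $\lambda\ge(1-\frac1{2m})K$.
Suppose that $\pi\ge e^{-R}/|J|$ almost everywhere on $J$, where $R\ge0$ is $\F_m$-measurable and integrable. Then
$$K\,\E(N^*)\le\big(1+\tfrac1m\big)\big(L+\E(R)+C\big).$$
\end{lemma}
\begin{proof}
Let $\xi_i=|J|^{-1}\int_J\log(1+cY_i)\,dc$ and $X_n=\xi_1+\cdots+\xi_n$.
The $\xi_i$ are iid with mean $\bar\lambda\ge(1-\frac1{2m})K\ge1/C$.
Jensen's inequality gives
$$\log M_n(\pi)\ge X_n-R\qquad\text{and}\qquad\E(e^{\xi_1})\le1+2\delta .$$
From $\log^2(1+y)\le y$ for $y\ge0$ we get $\E((\xi_1^+)^2)\le\E(Y^+)\le B$.

The test stops no later than the first $n\ge m$ with $X_n\ge L+R$.
So (\ref{lorden}), applied conditionally on $\F_m$, gives
\begin{align*}
\bar\lambda\,\E(N^*-m\mid\F_m)&\le(L+R-X_m)^++C\\
&\le R+L-X_m+(X_m-L)^++C .
\end{align*}
Now $\E(X_m)=m\bar\lambda$, and $\E(X_m-L)^+\le\E(e^{X_m-L})\le\alpha(1+2\delta)^m\le C$ by (\ref{mfacts}).
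Hence $\bar\lambda\,\E(N^*)\le L+\E(R)+C$. Finally, $K/\bar\lambda\le1+\frac1m$.
\end{proof}

For $0\le\kappa\le1$ define
$$\Phi(\kappa)=\frac12\log\frac{b^2}{b+\kappa m}.$$
This function is decreasing. By (\ref{mfacts}), $-\frac12\log2\le\Phi(\kappa)\le\Phi(0)=\frac12\log b$, and in particular $|\Phi|\le Cm$.

\begin{theorem}[Average sample number]\label{main}
For every $T\in\A$,
$$K(T)\,\E(N^*)\le L+\Phi\big(1-c^*(T)\big)+C .$$
\end{theorem}
\begin{proof}
Put
$$\bar\kappa=\max(1-c^*,1/m),\qquad s=\tfrac12\sqrt{\min(K,1)\,\bar\kappa/m},\qquad J=[(1-s)c^*,\,c^*].$$
Then $s\le\bar\kappa/2\le\frac12$. With Lemma \ref{unif} we obtain
\begin{equation}\label{J}
\frac1C\sqrt{\frac{\bar\kappa}m}\le|J|\le\frac1{2\sqrt m},\qquad\text{and}\qquad1-c\le2\bar\kappa\ \text{ for }c\in J .
\end{equation}

We first check that $\lambda\ge(1-\frac1{2m})K$ on $J$. Let $0\le u\le s$.
If $\bar\kappa=1/m$, then $u\le\frac1{2m}$, and concavity gives $\lambda((1-u)c^*)\ge(1-u)K$.
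Otherwise $\bar\kappa=1-c^*>0$.
Then $W=1/(1+c^*Y)$ satisfies $0<W\le1/\bar\kappa$, and $\E(W)=1$ by Lemma \ref{proj}. So $\E(W-1)^2\le1/\bar\kappa$, and by (\ref{log})
$$\lambda((1-u)c^*)-K=\E\log\big(1+u(W-1)\big)\ge-\frac{s^2}{\bar\kappa}\ge-\frac K{4m}.$$

It now suffices to find $R$ as in Lemma \ref{asn} with $\E(R)\le\Phi(1-c^*)+C$.
Indeed, the factor $1+\frac1m$ then costs only a constant, because $L+|\Phi|\le Cm$.

\emph{Case 1: $2m\bar\kappa\le b$.}
By (\ref{J}) we have $J\subset[1-\beta,1]$, and almost everywhere on $J$
$$|J|\,\pi\ge\frac{|J|\,\pi_\beta}3\ge\frac{|J|}{6\sqrt{2\beta\bar\kappa}}\ge\frac1{C\sqrt{\beta m}}\ge\frac1{C\sqrt b}.$$
So we may take $R=\frac12\log b+C$.
Since $b+(1-c^*)m\le\frac32b$, this is at most $\Phi(1-c^*)+C$.

\emph{Case 2: $2m\bar\kappa>b$.}
Let $x=e^{-Z}/(8eb)$, so that $x\le\frac12$.
Lemma \ref{large} gives $\pi\ge\frac13(xV+\frac12)\ge\frac13x(1+V)$. So we take
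$$R=\log\frac3{x(1+V)|J|}.$$
This is positive, because $1+V\le2m$, $b\ge\sqrt m$ and $|J|\le1/(2\sqrt m)$.
Lemma \ref{unif} gives $\E(Z)\le C$ and $v\ge1/C$.
By Jensen's inequality, Lemma \ref{large} and (\ref{J}),
$$\E(R)\le\E(Z)+\log\frac{24eb}{mv|J|}\le\log\frac b{\sqrt{m\bar\kappa}}+C .$$
Since $b+(1-c^*)m\le3m\bar\kappa$, this is at most $\Phi(1-c^*)+C$.
\end{proof}

\begin{remark}\label{half}
The proof of Lemma \ref{asn} also applies to the fixed prior $\pi_1$, and (\ref{J}) gives $|J|\pi_1\ge1/(C\sqrt m)$ on $J$ in both cases.
So the ordinary integrated test martingale $M_n(\pi_1)$ has excess at most $\frac12\log L+C$ on $\A$.
\end{remark}

\begin{remark}
One may run $N^*$ at level $\alpha/2$ alongside any other test of size at most $\alpha/2$, and stop when either of them rejects.
Theorems \ref{size}, \ref{power} and \ref{main} remain true, with a larger $C$.
With the test of \cite[Corollary 8]{O1} and a prior of decay index 1, one thus keeps its first order optimality for all bounded alternatives, anticipated or not.

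Another choice is the test based on $M_n(1)$, whose excess is at most $C$ when $T\in\A$ and $c^*=1$, by (\ref{lorden}).
If $p\ge2$, $w=0$ and $c^*<1$, then $\Phi(1-c^*)\le\frac12\log(1/(1-c^*))$.
So for $p\ge2$ and $w=0$ the excess of the combined test at each fixed $T\in\A$ stays bounded as $\alpha\to0$.
\end{remark}

\section{Lower bounds}\label{lower}

We show that a test must pay the logarithm of the number of distinguishable alternatives that share, nearly, the same closest null distribution.
This is the counting argument of universal coding \cite{R}.
A version for alternatives near the null is used in \cite[Theorem 5]{O1}.
Our alternatives will be distinguished by the frequency of the value $Y=-1$, that is, $T=\tau$. Put
$$\hat\theta=\sqrt{\#\{i\le m:Y_i=-1\}/m},\qquad f_\theta=\exp\big(-\sqrt m\,|\hat\theta-\theta|\big).$$

\begin{lemma}\label{count}
{\rm(a)} If $\theta=\sqrt{Q\{-1\}}$, then $\E_Q(\log f_\theta)\ge-1$.

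{\rm(b)} Let $\widetilde\E$ be the expectation under any distribution of $(Y_1,\ldots,Y_m)$.
Every interval of length $\ell>0$ contains a point $\theta$ with $\widetilde\E(f_\theta)\le2/(\ell\sqrt m)$.
\end{lemma}
\begin{proof}
(a) For $\theta>0$ we have $\E_Q|\hat\theta-\theta|\le\E_Q|\hat\theta^2-\theta^2|/\theta\le1/\sqrt m$. For $\theta=0$ we have $\hat\theta=0$ a.s.

(b) This follows from $\int_{-\infty}^\infty\widetilde\E(f_\theta)\,d\theta=2/\sqrt m$.
\end{proof}

\subsubsection*{Arbitrary tests}

\begin{theorem}\label{converse}
There is $\kappa_0>0$, depending only on $\delta$ and $B$, with the following property.
Let $0\le\kappa\le\kappa_0$, and let $N$ be a test with $\P\{N<\infty\}\le\alpha$ whenever $\E(Y)=0$ and $\|Y^+\|_p\le B$.
Then there is $T\in\A$ with $c^*(T)\le1-\kappa$ and
$$K(T)\,\E(N)\ge L+\Phi(\kappa)-C .$$
\end{theorem}
\begin{proof}
We take $\kappa_0=\eta$, where $\eta>0$ is small enough, in terms of $\delta$ and $B$, for the inequalities below.

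\emph{The null distribution.}
Let $\bar y=(\delta+\kappa)/(1-\kappa)$, $y_1=\bar y-d_1$ and $y_2=\bar y+d_2$, where
$$(d_1,d_2)=(\eta,\eta)\ \text{ if }p\ge2,\qquad(d_1,d_2)=(\eta m^{1/p-1},\eta m^{1/p})\ \text{ if }p<2 .$$
In both cases $y_1\ge\delta/2$ and $d_2\ge d_1\ge\eta m^{1/q-1}$.
Let $F$ be the distribution on $\{y_1,y_2\}$ with mean $\bar y$.
Its variance is $d_1d_2=\eta^2m^{2/q-1}$.
Its mass at $y_2$ is $d_1/(d_1+d_2)$, so under $F$ we have $\|Y\|_p\le\bar y+\|(Y-\bar y)^+\|_p\le\bar y+\eta$.

Let $Q_0$ have mass $\kappa$ at $-1$ and be equal to $(1-\kappa)F$ elsewhere. Its mean is $\delta$.
By Lemma \ref{proj}, $Q_0=(1+c_0y)P$ with $0<c_0\le1$, where $P$ has mean 0 and is carried by $\{-1,y_1,y_2\}$.
On $\{y_1,y_2\}$ we have $P\le Q_0\le F$.
So $P$ obeys the moment bound, and $\P_P\{N<\infty\}\le\alpha$.
Since $P$ has mean 0,
$$a_0:=P\{-1\}\ge y_1/(1+y_1)\ge2\eta .$$

\emph{The alternatives.}
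Let $t_1=\eta^2\max(m^{1/q-1},w/\delta)$, so that $b/(Cm)\le t_1\le\eta^2$.
For $0\le t\le t_1$ put
$$P_t=(1-t)Q_0+tP=\big(1+(1-t)c_0y\big)P .$$
This distribution has mean $(1-t)\delta$, and $F/2\le P_t\le F$ on $\{y_1,y_2\}$.
If $w/\delta\ge m^{1/q-1}$, its mean is within $w$ of $\delta$, and we let $Q_t=P_t$.
Otherwise we restore the mean by setting
$$Q_t(dy)=P_t(dy)+t\delta\,\frac{y-\bar y}{d_1d_2}\,F(dy).$$
The factor in front of $F$ has absolute value at most $t\delta/d_1\le\eta\delta$.
So $Q_t$ is a probability distribution, and its mean is $\delta$.
Bounding the divergence by the $\chi^2$-distance gives
$$D(Q_t\|P_t)\le\frac{2t^2\delta^2}{d_1d_2}\le\frac{2\eta^2\delta^2}m\le\frac1m .$$

In both cases $\|Y^+\|_p\le(1+\eta\delta)(\bar y+\eta)\le B$ under $Q_t$, so $Q_t\in\A$. In both cases we also have
\begin{align}
D(Q_t\|P)&=D(Q_t\|P_t)+\E_{Q_t}\log\big(1+(1-t)c_0Y\big)\le\frac1m+K(Q_t),\label{near}\\
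\E_{Q_t}(dQ_t/dP)&\le(1+2\eta\delta)(1+\delta)\le1+2\delta .\label{second}
\end{align}
Further, $Q_t\{-1\}=\kappa+t(a_0-\kappa)\ge\kappa$, so $c^*(Q_t)\le1-\kappa$ by Lemma \ref{proj}.
As $t$ runs through $[0,t_1]$, the number $\theta=\sqrt{Q_t\{-1\}}$ runs through an interval of length $\ell\ge\eta t_1/(2\sqrt{\kappa+t_1})$.
Since $mt_1\ge b/C$,
\begin{equation}\label{length}
\log(\ell\sqrt m)\ge\log\frac{mt_1}{\sqrt{mt_1+\kappa m}}-C\ge\Phi(\kappa)-C .
\end{equation}

\emph{The sample number.}
We may assume that $\E_{Q_t}(N)<\infty$ for all $t$. Then $\P_P\{N<\infty\}>0$.
Apply Lemma \ref{count}(b) to $\P_P(\,\cdot\mid N<\infty)$.
It gives a value of $t$ for which $\E_P(f_\theta;\,N<\infty)\le2\alpha/(\ell\sqrt m)$.
Let $N'=\max(N,m)$, so that $f_\theta$ is $\F_{N'}$-measurable.
By Lemma \ref{wald}, Lemma \ref{count}(a) and (\ref{length}),
$$D(Q_t\|P)\,\E_{Q_t}(N')\ge L+\Phi(\kappa)-C .$$
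The Cauchy--Schwarz inequality, (\ref{second}) and (\ref{mfacts}) give
$$\E_{Q_t}(N'-N)=\sum_{k=0}^{m-1}\P_{Q_t}\{N\le k\}\le\sum_{k=0}^{m-1}\sqrt{\alpha(1+2\delta)^k}\le C .$$
Also $D(Q_t\|P)\le\log(1+2\delta)$ by (\ref{second}). With (\ref{near}) we conclude that
$$\big(K(Q_t)+\tfrac1m\big)\,\E_{Q_t}(N)\ge L+\Phi(\kappa)-C .$$
Multiply by $K(Q_t)/(K(Q_t)+\frac1m)$, which lies in $[1-C/m,1]$ by Lemma \ref{unif}.
Since $L+|\Phi|\le Cm$, the right side changes by at most a constant.
\end{proof}

By (\ref{mfacts}), replacing $m$ by $L$ in $b$ and $\Phi$ changes $\Phi$ by at most $C$.
So Theorems \ref{size}, \ref{main} and \ref{converse} combine as follows.

\begin{corollary}[Minimax excess]\label{minimax}
For $0\le\kappa\le\kappa_0$ let $\A_\kappa=\{T\in\A:c^*(T)\le1-\kappa\}$.
With the infimum taken over all tests of size at most $\alpha$,
$$\left|\ \inf_N\ \sup_{T\in\A_\kappa}\Delta(N,T)-\frac12\log\frac{(L^{1/q}+wL)^2}{L^{1/q}+(w+\kappa)L}\ \right|\le C .$$
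The test $N^*$ attains the infimum to within a constant, for all these $\kappa$ at once.
\end{corollary}

For $\kappa=0$ this is (\ref{headline}), and for $w=0$ it equals $\frac1{2q}\log L+O(1)$.
For $w=0$ and fixed $\kappa>0$ the value drops to $(\frac1q-\frac12)\log L+O(1)$.
So for bounded variables the term $\frac14\log L$ is due entirely to distributions whose optimal stake is close to 1.
By Lemma \ref{proj}, the value $T=\tau$ is rare under such distributions.

\subsubsection*{Test martingales}

The last result shows that, to leading order in the worst-case excess, a test martingale cannot profit from an anticipated mean.

\begin{theorem}\label{martlower}
Let $N$ be the first time that a test martingale (\ref{mart}) reaches $1/\alpha$. Its stakes may depend on $\alpha$ and $\A$.
Then there is $T$ with $\E(Y)=\delta$ and $Y\le B$, hence $T\in\A$, such that
$$\Delta(N,T)\ge\tfrac12\log L-\tfrac12\log\log(e+L)-C .$$
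\end{theorem}
\begin{proof}
Fix $0<y_1<\delta<y_2<\min(B,2\delta)$.
The distribution on $\{y_1,y_2\}$ with mean $\delta$ has $c^*=1$.
By Lemma \ref{proj} it equals $(1+y)P^1$, where $P^1$ has mean 0, second moment $\delta$, and positive mass at each of $-1,y_1,y_2$.
Let $P^c$ be the signed measure on these three points with total mass 1, mean 0 and second moment $\delta/c$.
Its masses are affine functions of $1/c$.
So on some interval $[1-2\eta,1]$ they are bounded away from 0 and Lipschitz in $c$.

The distribution $Q^c=(1+cy)P^c$ has mean $\delta$, and its optimal stake is $c$ by Lemma \ref{proj}(b).
Its mass at $-1$ is $a(c)=(1-c)P^c\{-1\}\le1-c$, and $a'(1)<0$.
For small $\eta$ we therefore have $|a(c)-a(c')|\ge|c-c'|/C$ on $[1-2\eta,1]$.

Let $\varepsilon=\eta/\log(e+m)$ and $I=[1-2\varepsilon,1-\varepsilon]$.
Write $\lambda_c$ for the function $\lambda$ of $Q^c$.
For $c,c'\in I$ and $u=dP^{c'}/dP^c-1$ we have
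$$K(Q^c)-\lambda_c(c')=D(Q^c\|Q^{c'})+\E_{Q^c}\log(1+u).$$
Here $\E_{Q^c}(u)=\E_{P^{c'}}(1+cY)-1=0$, and $|u|\le C|c-c'|\le\frac12$ for small $\eta$.
By (\ref{log}) the last term is at least $-C(c-c')^2$.
The divergence dominates the squared Hellinger distance, so
\begin{equation}\label{hell}
D(Q^c\|Q^{c'})\ge\big(\sqrt{a(c)}-\sqrt{a(c')}\big)^2\ge\frac{(c-c')^2}{C\varepsilon}.
\end{equation}
Hence
\begin{equation}\label{regret}
K(Q^c)-\lambda_c(c')\ge(1-C_1\varepsilon)\,D(Q^c\|Q^{c'}).
\end{equation}
The constant $C_1$ remains valid when $\eta$ is decreased, so we may assume $C_1\eta\le1$.

Let $\bar c_{k-1}$ be the point of $I$ nearest to the stake $c_{k-1}$.
Let $\widetilde\P$ be the distribution under which $Y_k$, given $\F_{k-1}$, has distribution $Q^{\bar c_{k-1}}$.
By (\ref{hell}), the numbers $\theta=\sqrt{a(c)}$, $c\in I$, fill an interval of length at least $\sqrt\varepsilon/C$.
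By Lemma \ref{count}(b) we can choose $c\in I$ with $\widetilde\E(f_\theta)\le C/\sqrt{m\varepsilon}$.

Now sample from $Q^c$, write $K=K(Q^c)$, and assume $\E(N)<\infty$, since otherwise there is nothing to prove. Then
$$L\le\E(\log M_N)=\E\sum_{k=1}^N\lambda_c(c_{k-1}).$$
The equality follows from Tonelli's theorem for the nonnegative terms $\log(1+2\delta)-\log(1+c_{k-1}Y_k)$, because $\{N\ge k\}\in\F_{k-1}$.
Each factor of $M_n$ is at most $1+2\delta$, so $N\ge m$ by (\ref{mfacts}).
Concavity gives $\lambda_c(c_{k-1})\le\lambda_c(\bar c_{k-1})\le K$. With (\ref{regret}) we obtain
$$K\,\E(N)-L\ge\E\sum_{k=1}^m\big(K-\lambda_c(\bar c_{k-1})\big)\ge(1-C_1\varepsilon)\,\E\sum_{k=1}^mD(Q^c\|Q^{\bar c_{k-1}}).$$
The last expectation equals $\E(\log\Lambda)$, where $\Lambda$ is the likelihood ratio of $\P_{Q^c}$ to $\widetilde\P$ on $\F_m$.
By Jensen's inequality for $\log(f_\theta/\Lambda)$ and Lemma \ref{count}(a),
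$$\E(\log\Lambda)\ge\E(\log f_\theta)-\log\widetilde\E(f_\theta)\ge\tfrac12\log(m\varepsilon)-C .$$
Since $\varepsilon\log m\le\eta$, the factor $1-C_1\varepsilon$ costs only a constant.
The claim now follows from (\ref{mfacts}).
\end{proof}

Together with Remark \ref{half}, this shows that the minimax excess on $\A$ among test martingales is $(\frac12+o(1))\log L$.
For $w=0$ the test $N^*$ has the strictly smaller coefficient $1/(2q)$, for every $p>1$.

\begin{remark}
Test martingales are valid under the weaker hypothesis $\E(Y_k\mid\F_{k-1})\le0$, whereas Lemma \ref{evalue} uses independence.
Theorem \ref{martlower} extends to every nonrandomized test $N$ that is valid under the weaker hypothesis, by a standard duality argument (cf.\ \cite{Cl}).

Restrict the observations to $\{-1,y_1,y_2\}$.
Let $U_n$ be the supremum of the probability of $\{N<\infty\}$ over all continuations of $Y_1,\ldots,Y_n$ with nonpositive conditional means.
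Then $U_0\le\alpha$, and $U_N=1$ on $\{N<\infty\}$.
The average of $U_{n+1}$ under any distribution of $Y_{n+1}$ with nonpositive mean is at most $U_n$.
Linear programming duality gives an $\F_n$-measurable $\gamma_n\ge0$ with $U_{n+1}\le U_n+\gamma_nY_{n+1}$, and the value $Y_{n+1}=-1$ shows that $\gamma_n\le U_n$.
The test martingale with stakes $\gamma_n/U_n$ (zero if $U_n=0$) satisfies $\alpha M_n\ge U_n$, so it rejects no later than $N$.

Thus the gain of $N^*$ is not available under the weaker hypothesis.
In an audit that samples with replacement, the independence it requires holds by design.
\end{remark}

\end{document}
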